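\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HE}{\mathcal{H}_{\mathsf E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\Large\bfseries No computable bound for trimming quantum jammers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capacity formulas for fully quantum arbitrarily varying channels have been extended to infinite-dimensional jammers by trimming the jammer, at each blocklength $n$, to a finite-dimensional subspace. We ask how large this subspace must be. We consider channels with $k$ classical inputs and $m$ classical outputs in which, with a fixed positive probability, the output of a memoryless channel is replaced by that of an arbitrary quantum measurement device supplied by the jammer. All channel parameters are rational. For $k=m=2$, dimension $O(\sqrt n)$ suffices at every fixed accuracy. This order is optimal when the device always supplies the output and the tolerated error is at most $1/10$. For all other $k,m\ge2$ and every tolerated error below one, the dimension eventually exceeds every computable function of $n$. This gives a negative answer to a question of Boche, Deppe, N\"otzel and Winter. The main step shows that approximating the entangled value of multiplayer games is undecidable with three questions and two answers per player, and with two questions and three answers. These alphabets are the smallest possible. Finally, when the output alphabet is allowed to vary, even the optimal error for sending one bit over two channel uses is uncomputable.
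\end{abstract}

\section{Introduction}
In an arbitrarily varying channel (AVC), a jammer selects the channel at every use~\cite{BBT}. If the sender and receiver have finite alphabets, a classical jammer gains little from having infinitely many options. At blocklength $n$, an $\varepsilon/n$-net of channels reproduces every attack up to error $\varepsilon$, and such a net has polynomial size. This allows Ahlswede's elimination of shared randomness~\cite{Ahlswede} to be applied to infinite families of channels.

In a fully quantum arbitrarily varying channel (FQAVC) $\N_{\mathsf{AE}\to\mathsf B}$, the jammer's inputs may be entangled across uses. The assisted capacities were determined for finite-dimensional $\mathsf E$ in~\cite{BDNW,Belzig}. Cao, Yao and Berta~\cite{CYB} removed the dimension assumption for entanglement assistance, and for classical-quantum channels with shared randomness. Their extension uses a trimming lemma~\cite[Lemma~7]{CYB}. It provides, for every $n$ and $\varepsilon$, a finite-dimensional subspace $\F\le\HE$ such that states on $\F^{\otimes n}$ reproduce all attacks up to error $\varepsilon$. The proof is by compactness and gives no estimate of $\dim\F$.

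In this paper, we study the least possible value $D_\N(n,\varepsilon)$ of this dimension, which we call the \emph{trimming dimension}. We do so for a simple family of channels with $k$ inputs and $m$ outputs. With probability $1-p$, the output comes from a fixed classical channel $W$. With probability $p$, it comes from a quantum measurement device of the jammer's choice. The capacity formulas of~\cite{CYB} give the same value here as for a classical device, whatever the alphabets. The trimming dimension, however, has a sharp threshold. For rational $W$, rational $p\in(0,1]$, $k,m\ge2$ and $\varepsilon\in(0,1)$, we prove
\begin{align}
D_\N(n,\varepsilon)&\le2\sqrt{n/\varepsilon}+4
&&\text{if }(k,m)=(2,2),\label{eq:main:binary}\\
D_\N(n,\varepsilon)&>g(n)\quad\text{for every computable $g$ and all large $n$}
&&\text{if }(k,m)\ne(2,2).\label{eq:main:large}
\end{align}
The order $\sqrt n$ in~\eqref{eq:main:binary} is optimal for $p=1$ and $\varepsilon\le1/10$. In~\eqref{eq:main:large}, the channel is fixed, and $p$ may be arbitrarily small.

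Boche, Deppe, N\"otzel and Winter~\cite[Question~9]{BDNW} asked whether a single use can be trimmed to dimension $\mathrm{poly}(1/\varepsilon)$ in the presence of an arbitrary reference system. They showed that this would make $D_\N(n,\varepsilon)$ polynomial in $n$. Hence~\eqref{eq:main:large} answers their question negatively. Their condition is closely related to exactness of operator spaces, which is known to fail in general~\cite{PisierExact}. It is only a sufficient condition for efficient trimming, whereas~\eqref{eq:main:large} excludes every computable bound on $D_\N$ itself.

Our proof regards the $n$ channel uses as the players of a nonlocal game. Some fixed games are known to require large dimension for near-optimal play~\cite{Coladangelo}, and with three binary measurements per player the optimum need not be attained in finite dimension~\cite{Douglas}. The lower bounds obtained in these works are computable functions. Uncomputable growth comes from $\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY}, whose games have growing alphabets. One can keep either the questions~\cite{NZ} or the answers~\cite{CCT} of constant size, but a fixed channel requires both at once. Fu, Miller and Slofstra~\cite{FMS} proved undecidability for sufficiently large fixed alphabets. Their result concerns exact membership in the set of correlations and provides no approximation gap. We prove undecidability with a gap arbitrarily close to one, for all alphabets not covered by Jordan's lemma (see Table~\ref{tab:games}).

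\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|l|}
\hline
Players & Questions per player & Answers per player & Approximating the value\\
\hline
2 & growing & growing & undecidable~\cite{JNVWY}\\
2 & constant & growing & undecidable~\cite{NZ}\\
2 & growing & 2 & undecidable~\cite{CCT}\\
growing & 2 & 2 & computable, by~\cite{Masanes}\\
\hline
growing & 3 & 2 & undecidable (Corollary~\ref{cor:games})\\
growing & 2 & 3 & undecidable (Corollary~\ref{cor:games})\\
\hline
\end{tabular}
\caption{Entangled values of one-round games, up to a constant additive error.}
\label{tab:games}
\end{table}

The closest precedent for our method is due to Fritz~\cite{Fritz} (see also~\cite{JNPPSW}). He showed that in every scenario beyond $(2,2)$, Tsirelson's problem with an additional \emph{trusted} quantum system is equivalent to Kirchberg's conjecture. We use a quantitative linearization argument, in the spirit of~\cite{PisierLin}, to move the complexity of a game into such a trusted system. We then remove the trust by encoding this system into further players with the five-qubit code. That idea goes back to~\cite{FV,Ji}, and our two-setting test is a variant of the one in~\cite{BASA}.

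\smallskip
Section~\ref{sec:preliminary} defines the channels and the trimming dimension. Section~\ref{sec:reduction} contains the reduction to minimal alphabets, which is the main technical step. We derive~\eqref{eq:main:large} in Section~\ref{sec:large} and treat binary alphabets in Section~\ref{sec:binary}. Section~\ref{sec:optimal} concerns the error of optimal codes, and Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:preliminary}
We write $[k]=\{1,\dots,k\}$, and $X,Y,Z$ for the Pauli matrices. For operators, $\norm\cdot$ is the operator norm.

\paragraph{Channels.}
Fix $k,m\ge2$. A \emph{device} is a finite-dimensional Hilbert space with projective measurements $\{P_{y|x}\}_{y\in[m]}$, one for each $x\in[k]$. Zero projections are allowed. Let $\HE$ be the direct sum of all devices on $\mathbb C^d$, $d\ge1$, with algebraic matrix entries. This space is separable, and we again write $P_{y|x}$ for its projections. Given a rational stochastic matrix $W$ and a rational $p\in(0,1]$, let $\N$ be the FQAVC with classical input and output defined by the effects
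\begin{equation}\label{eq:channel}
M_{y|x}=(1-p)\,W(y|x)\,I+p\,P_{y|x}.
\end{equation}
A jammer state $\sigma$ on $\HE^{\otimes n}$ induces the channel
$\N_\sigma^{[n]}(y^n|x^n)=\tr[\sigma\,M_{y_1|x_1}\otimes\dots\otimes M_{y_n|x_n}]$.
Every such channel is a mixture of channels produced by $n$ devices in a joint state. Conversely, algebraic unitaries are dense, so every channel produced by $n$ devices is a limit of channels $\N_\sigma^{[n]}$.

\paragraph{Trimming dimension.}
For $\varepsilon\in(0,1)$, let $D_\N(n,\varepsilon)$ be the least dimension of a subspace $\F\le\HE$ with the following property. For every state $\sigma$ on $\HE^{\otimes n}$, there is a state $\tilde\sigma$ on $\F^{\otimes n}$ such that
\begin{equation}\label{eq:trim}
\max_{x^n}\ \frac12\sum_{y^n}\bigl|\N_\sigma^{[n]}(y^n|x^n)-\N_{\tilde\sigma}^{[n]}(y^n|x^n)\bigr|\le\varepsilon .
\end{equation}
The left-hand side is half the diamond distance, so it bounds the change in the error of any code. It is at most half the trace norm of the difference of the unnormalized Choi operators, which is the distance used in~\cite[Lemma~7]{CYB}. Thus $D_\N$ is finite, and our lower bounds apply to the subspaces of that lemma. Appending and then discarding one use shows that $D_\N(n,\varepsilon)$ is nondecreasing in $n$.

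\paragraph{Tests.}
A \emph{test} $\T$ on $n$ uses selects $x^n$, observes $y^n$, and accepts or rejects. It makes finitely many random choices, all with rational probabilities. Its value $\val(\T)$ is the supremum of the acceptance probability over jammer states, or equivalently over $n$ devices and their joint states. For $p=1$, a test is an $n$-player game with $k$ questions and $m$ answers per player, and $\val$ is its entangled value.

Let $\val_d(\T)$ be the largest acceptance probability when the projective measurements in~\eqref{eq:channel} are replaced, at each use, by arbitrary POVMs on $\mathbb C^d$. By Naimark's theorem, $\val_d(\T)\le\val(\T)$. If $\dim\F\le d$, compressing the projections to $\F$ shows that states on $\F^{\otimes n}$ are accepted with probability at most $\val_d(\T)$. Therefore,
\begin{equation}\label{eq:vald}
D_\N(n,\varepsilon)\le d\quad\Longrightarrow\quad\val(\T)\le\val_d(\T)+\varepsilon .
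\end{equation}
For rational $\eta$, the statement $\val_d(\T)\le\eta$ is a first-order sentence over the reals. It is decidable by Tarski's theorem.

\paragraph{Two-player games.}
A two-player game $G$ is given by a table containing a rational distribution $\mu(j,j')$ on $\{0,\dots,r-1\}^2$ and a predicate $v(a,a'|j,j')\in\{0,1\}$ on answers in $\{0,\dots,q-1\}$. Its value $\val(G)$ is the supremum of the winning probability over finite-dimensional entangled strategies. A strategy is \emph{synchronous} if equal questions always receive equal answers. We use the following results.

\begin{lemma}\label{lem:mip}
\leavevmode
\begin{enumerate}
\item \textup{\cite{JNVWY}} There is a computable map from Turing machines to two-player games $G$ with the following property. If the machine halts on the empty input, then $G$ has a perfect finite-dimensional synchronous strategy. Otherwise $\val(G)\le1/2$.
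\item \textup{\cite{LIN}} Every language in $\mathrm{RE}$ has a two-prover one-round $\mathrm{MIP}^*$ protocol with perfect completeness and a constant gap, logarithmic randomness and question length, and constant answer length.
\end{enumerate}
\end{lemma}
Part~2 is needed only for the last assertion of Corollary~\ref{cor:games}.

\section{The reduction to minimal alphabets}\label{sec:reduction}
In this section, we convert an arbitrary two-player game into a test on many uses of the fixed channel $\N$.

\begin{theorem}\label{thm:reduction}
Fix a channel~\eqref{eq:channel} with $k,m\ge2$ and $(k,m)\ne(2,2)$, and fix rationals $\gamma,\eta\in(0,1)$. There is an algorithm that maps a two-player game $G$ to a blocklength $n$ and a test $\T$ on $n$ uses such that
\begin{equation}
\val(G)=1\ \Longrightarrow\ \val(\T)\ge1-\eta,
\qquad
\val(G)\le1-\gamma\ \Longrightarrow\ \val(\T)\le\eta .
\end{equation}
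The blocklength and the running times of the algorithm and the test are polynomial in the size of the table of $G$.
\end{theorem}

We call the two hypotheses on $G$ the \emph{yes case} and the \emph{no case}. Throughout the section, ``polynomial'' refers to the size of the table of $G$. Before proving the theorem, we express $\val(G)$ through two devices and some trusted qubits, and we give a test that certifies a qubit.

\paragraph{Games as polynomials in two devices.}
Let $\Gamma=\langle u_1,\dots,u_k\mid u_1^m=\dots=u_k^m=1\rangle$. The assignment
\begin{equation}\label{eq:rep}
u_x\longmapsto\sum_ye^{2\pi\ii y/m}P_{y|x}
\end{equation}
identifies devices with finite-dimensional unitary representations of $\Gamma$. For a pair of devices, a word $w$ in the $2k$ letters $u_x\otimes1$ and $1\otimes u_x$ defines a unitary $U_w$ on their tensor product.

\begin{lemma}\label{lem:polynomial}
One can compute in polynomial time a list of words $w$ and coefficients $c_w$, with $\sum_w|c_w|\le q^2$, such that $H=\sum_wc_wU_w$ is Hermitian for every pair of devices and
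\begin{equation}
\sup_{\text{pairs of devices}}\lambda_{\max}(H)=\val(G).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda$ be the kernel of the homomorphism $\Gamma\to\mathbb Z_m$ that sends each $u_x$ to $1$. It meets every conjugate of a free factor trivially, so it is free by the Kurosh subgroup theorem. Its Euler characteristic is $m(k/m-k+1)$, and hence its rank is $(k-1)(m-1)$. This is at least two because $(k,m)\ne(2,2)$.

Fix a free basis of $\Lambda$ and two of its elements $b_1,b_2$. Let $\Lambda_r$ be the kernel of the map $\Lambda\to\mathbb Z_r$ that sends $b_1$ to $1$ and all other basis elements to $0$. The Schreier basis of $\Lambda_r$ contains the elements
\begin{equation}
s_j=b_1^{\,j}\,b_2\,b_1^{-j},\qquad0\le j<r.
\end{equation}
Any $r$ unitaries on a finite-dimensional space are therefore the images of the $s_j$ in a representation of $\Lambda_r$. Since $\Lambda_r$ has finite index in $\Gamma$, the induced representation is a device. Its restriction to $\Lambda_r$ contains the original representation as a direct summand.

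Put $\omega=e^{2\pi\ii/q}$, and define the Laurent polynomials
\begin{equation}
f_a(z)=\frac1{q^2}\sum_{l,l'=0}^{q-1}(z\omega^{-a})^{l-l'},\qquad0\le a<q .
\end{equation}
They are nonnegative on the unit circle, they sum to one, and $f_a(\omega^{a'})=\delta_{aa'}$. Set
\begin{equation}
H=\sum_{j,j',a,a'}\mu(j,j')\,v(a,a'|j,j')\ f_a(s_j)\otimes f_{a'}(s_{j'}).
\end{equation}
In every device, $\{f_a(s_j)\}_a$ is a POVM. Hence $\lambda_{\max}(H)\le\val(G)$. Conversely, let $\{E_{a|j}\}_a$ be the projective measurements of one player in a strategy for $G$. By the previous paragraph, there is a device in which $s_j$ acts as $\sum_a\omega^aE_{a|j}$ on a subspace invariant under $\Lambda_r$. On this subspace, $f_a(s_j)=E_{a|j}$. Doing this for both players proves the reverse inequality.

Finally, expand $H$ using $u_x^{-1}=u_x^{m-1}$. This gives polynomially many words of length $O(qr)$. The absolute values of the coefficients of each $f_a$ sum to one, so $\sum_w|c_w|\le q^2$.
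\end{proof}

\paragraph{Linearization with trusted qubits.}
A test queries each device only once, so it cannot measure a long word. We remove the long words by storing the history of their evaluation in auxiliary qubits.

\begin{lemma}\label{lem:linear}
One can compute in polynomial time a rational $\delta>0$ and an operator expression
\begin{equation}\label{eq:K}
K=\sum_l\beta_l\,O_l\otimes P_l
\end{equation}
on $s$ qubits and two devices. Here each $\beta_l$ is real, each $O_l$ is a product of at most two Pauli operators $X$ or $Z$ on distinct qubits, and each $P_l$ is the identity or one projection $P_{y|x}$ of one device. The quantities $s$, $1/\delta$ and $\sum_l|\beta_l|$ are polynomially bounded. In the yes case, $\lambda_{\min}(K)\le-\delta$ for some pair of devices. In the no case, $K\ge-\delta/4$ for every pair.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the set of all suffixes of the words in Lemma~\ref{lem:polynomial}, including the empty word $\emptyset$. Put $t=|\mathcal W|$ and $\delta=\gamma/(4t)$. For a family $\xi=(\xi_w)_{w\in\mathcal W}$ of vectors in the space of the two devices, let
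\begin{equation}
\Delta^2=\sum_{\ell w\in\mathcal W}\norm{\xi_{\ell w}-U_\ell\,\xi_w}^2 .
\end{equation}
The sum runs over the nonempty words of $\mathcal W$, with $\ell$ denoting the first letter. Define a Hermitian operator $L$ by
\begin{equation}
\langle\xi,L\xi\rangle=\Bigl(1-\frac\gamma2\Bigr)\norm{\xi_\emptyset}^2-\operatorname{Re}\sum_wc_w\langle\xi_\emptyset,\xi_w\rangle+\frac{q^4t}{2\gamma}\,\Delta^2 .
\end{equation}
In the yes case, choose devices and a unit vector $\psi$ with $\langle\psi,H\psi\rangle\ge1-\gamma/4$. For $\xi_w=U_w\psi$, we have $\Delta=0$ and $\norm\xi^2=t$, so $\lambda_{\min}(L)\le-\delta$. In the no case, telescoping and the Cauchy--Schwarz inequality give $\norm{\xi_w-U_w\xi_\emptyset}\le\sqrt t\,\Delta$. Hence, for every pair of devices,
\begin{equation}
\langle\xi,L\xi\rangle\ge\frac\gamma2\norm{\xi_\emptyset}^2-q^2\sqrt t\,\Delta\norm{\xi_\emptyset}+\frac{q^4t}{2\gamma}\Delta^2\ge0 .
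\end{equation}

Expanding $\Delta^2$ and using~\eqref{eq:rep}, we can write $L=\sum_PC_P\otimes P$. Here $P$ ranges over the identity and the $2km$ projections, and the $C_P$ are Hermitian $t\times t$ matrices that do not depend on the devices. Replace each $C=C_P$ by the real symmetric matrix
\begin{equation}
\begin{pmatrix}\operatorname{Re}C&-\operatorname{Im}C\\ \operatorname{Im}C&\operatorname{Re}C\end{pmatrix}\cong C\oplus\overline C .
\end{equation}
The unitary equivalence does not depend on $C$. Moreover, $\sum_P\overline{C_P}\otimes P$ is the complex conjugate of the operator $L$ of the conjugate devices. Both bounds are therefore preserved, and from now on the $C_P$ are real symmetric of size $s=2t$.

Take $s$ qubits and put $N_i=(I-Z_i)/2$. Let $\Pi_1$ project onto the span of the basis states of Hamming weight one. Define
\begin{equation}
K_0=\sum_P\Bigl(\sum_i(C_P)_{ii}N_i+\sum_{i<j}(C_P)_{ij}X_iX_j\Bigr)\otimes P .
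\end{equation}
The compression of $K_0$ to the range of $\Pi_1$ is $L$. Let $\kappa$ be a polynomially bounded integer that exceeds the sum of the absolute values of the coefficients of $K_0$, so that $\norm{K_0}\le\kappa$. As in the projection lemma of~\cite{KKR}, we add a penalty and set
\begin{equation}
K=K_0+\Bigl(\kappa+\frac{4\kappa^2}\delta\Bigr)\Bigl(\sum_iN_i-I\Bigr)^2 .
\end{equation}
After expansion, this has the form~\eqref{eq:K}. The square vanishes on the range of $\Pi_1$, which settles the yes case. It is also at least $I-\Pi_1$. In the no case, a unit vector $\psi$ with $\norm{(I-\Pi_1)\psi}=h$ thus satisfies
\begin{equation*}
\langle\psi,K\psi\rangle\ge-2\kappa h-\kappa h^2+\Bigl(\kappa+\frac{4\kappa^2}\delta\Bigr)h^2\ge-\frac\delta4 .\qedhere
\end{equation*}
\end{proof}

\paragraph{Qubits from untrusted devices.}
A \emph{block} consists of five devices. On device $i$, we use only the $\pm1$-valued observables $A_i=2P_{1|1}-I$ and $A_i'=2P_{1|2}-I$. Put
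\begin{equation}
\mathsf x_1=\frac{A_1+A_1'}{\sqrt2},\quad\mathsf z_1=\frac{A_1-A_1'}{\sqrt2},\qquad
\mathsf x_i=A_i,\quad\mathsf z_i=A_i'\quad(2\le i\le5).
\end{equation}
Following the stabilizers of the five-qubit code, define
\begin{equation}
\begin{gathered}
S_1=\mathsf x_1\mathsf z_2\mathsf z_3\mathsf x_4,\qquad
S_2=\mathsf x_2\mathsf z_3\mathsf z_4\mathsf x_5,\qquad
S_3=\mathsf x_1\mathsf x_3\mathsf z_4\mathsf z_5,\\
S_4=\mathsf z_1\mathsf x_2\mathsf x_4\mathsf z_5,\qquad
S_5=\mathsf z_1\mathsf z_2\mathsf x_3\mathsf x_5,\qquad
V=5I-\sum_{j=1}^5S_j .
\end{gathered}
\end{equation}
By Jordan's lemma, a pair of $\pm1$-valued observables is the restriction of a direct sum of pairs of traceless qubit observables to an invariant subspace. To bound a polynomial in the $A_i,A_i'$ from below, it therefore suffices to consider qubits. In suitable bases, these take the form
\begin{equation}\label{eq:qubitblock}
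\mathsf x_1=\sqrt2\cos\bigl(\tfrac\pi4+\theta_1\bigr)X,\quad
\mathsf z_1=\sqrt2\sin\bigl(\tfrac\pi4+\theta_1\bigr)Z,\qquad
\mathsf x_i=X,\quad\mathsf z_i=\cos\theta_i\,Z+\sin\theta_i\,X
\end{equation}
with $|\theta_1|\le\pi/4$ and $|\theta_i|\le\pi/2$ for $i\ge2$. Write $|\theta|=\sum_i|\theta_i|$, and call the block \emph{ideal} if $\theta=0$. In the ideal block, the $S_j$ are the stabilizers of the five-qubit code. Let $\Pi$ project onto its two-dimensional code space. The operators $X^{\otimes5}$ and $Z^{\otimes5}$ commute with $\Pi$ and act on this space as the Pauli operators $X$ and $Z$.

\begin{lemma}\label{lem:block}
There is an absolute constant $C$ such that $|\theta|^2I+(I-\Pi)\le C\,V$ for every block of the form~\eqref{eq:qubitblock}.
\end{lemma}
\begin{proof}
Let $\hat S_j$ be obtained from $S_j$ by replacing $\mathsf x_1,\mathsf z_1$ with $X,Z$. Then $\hat S_j$ is a Hermitian unitary, and $S_j=w_j\hat S_j$ with
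$w_1=w_3=\sqrt2\cos(\frac\pi4+\theta_1)$, $w_4=w_5=\sqrt2\sin(\frac\pi4+\theta_1)$ and $w_2=1$. These weights are nonnegative and sum to $1+4\cos\theta_1$. Consequently,
\begin{equation}\label{eq:V}
V=4(1-\cos\theta_1)I+\sum_jw_j(I-\hat S_j)\ge\theta_1^2\,I .
\end{equation}
Let $\psi$ be a unit vector, and put $h=\langle\psi,V\psi\rangle^{1/2}$. We must show that $|\theta|$ and $\norm{(I-\Pi)\psi}$ are $O(h)$. Both are bounded, so we may assume $h\le1/4$. Then $|\theta_1|\le h$, and all $w_j\ge1/2$. By~\eqref{eq:V},
\begin{equation}
\norm{(I-\hat S_j)\psi}\le2h,\qquad\text{and hence}\qquad\norm{[\hat S_j,\hat S_l]\psi}\le8h .
\end{equation}
Consider the pairs $(j,l)=(1,4),(1,5),(3,4),(3,5)$. In each pair, the factors on device $1$ anticommute. The factors on the other devices commute, except on device $i=2,3,4,5$, respectively, where they are $\mathsf z_i$ and $\mathsf x_i$. Since $\mathsf x_i\mathsf z_i+\mathsf z_i\mathsf x_i=2\sin\theta_i\,I$, the commutator $[\hat S_j,\hat S_l]$ equals $2\sin\theta_i$ times a unitary. It follows that $|\sin\theta_i|\le4h$, and so $|\theta|=O(h)$.

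The ideal stabilizers $S_j^0$ satisfy $\norm{S_j^0-\hat S_j}\le|\theta|$. They commute with each other, and therefore
\begin{equation*}
\norm{(I-\Pi)\psi}^2\le\frac14\sum_j\norm{(I-S_j^0)\psi}^2=O(h^2).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We first remove the trusted qubits. Take $K$ from Lemma~\ref{lem:linear}, and let $b\ge\sum_l|\beta_l|$ be a polynomially bounded integer. Assign one block to each of the $s$ qubits. Let $\tilde K$ be obtained from $K$ by replacing the operators $X$ and $Z$ of each qubit with $\mathsf x_1\cdots\mathsf x_5$ and $\mathsf z_1\cdots\mathsf z_5$ on its block. On these $2+5s$ devices, define
\begin{equation}
\mathcal B=\tilde K+\nu\sum_{i=1}^sV^{(i)},
\end{equation}
where $V^{(i)}$ is the operator $V$ of block $i$, and $\nu$ is chosen below. In the yes case, take ideal blocks and encode a ground state of $K$. This gives $\lambda_{\min}(\mathcal B)\le-\delta$.

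In the no case, it suffices to consider blocks of the form~\eqref{eq:qubitblock}, with angles $\theta^{(i)}$. Let $\tilde K^0$ be the operator obtained by making all blocks ideal. Each term of $\tilde K$ involves at most two blocks, so
\begin{equation}
\norm{\tilde K-\tilde K^0}\le C'b\max_i|\theta^{(i)}|
\end{equation}
for an absolute constant $C'$. The operator $\tilde K^0$ has norm at most $b$, commutes with $\Pi^{\otimes s}$, and acts as $K$ on the range of $\Pi^{\otimes s}$. Hence $\tilde K^0\ge-\delta/4-b\sum_i(I-\Pi^{(i)})$. For a unit vector $\psi$ with $E=\sum_i\langle\psi,V^{(i)}\psi\rangle$, Lemma~\ref{lem:block} now gives
\begin{equation}
\langle\psi,\mathcal B\psi\rangle\ge-\frac\delta4-bCE-C'b\sqrt{CE}+\nu E .
\end{equation}
For $\nu=bC+C(C'b)^2/\delta$, the right-hand side is at least $-\delta/2$.

Next, we turn $\mathcal B$ into a test. Expand $\mathcal B=\sum_l\alpha_lQ_l$, where each $Q_l$ is a product, over at most eleven distinct devices, of operators $\sum_yf(y)P_{y|x}$ with $f(y)\in\{0,\pm1\}$. Round the $\alpha_l$ to rationals with total error at most $\delta/8$. The bounds in the two cases become $-7\delta/8$ and $-5\delta/8$. The number of terms and $\alpha=\sum_l|\alpha_l|$ are polynomially bounded. To compensate for $W$, put
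\begin{equation}
\hat f(y)=\frac1p\Bigl(f(y)-(1-p)\sum_{y'}W(y'|x)f(y')\Bigr).
\end{equation}
Then $|\hat f|\le2/p$ and $\sum_y\hat f(y)M_{y|x}=\sum_yf(y)P_{y|x}$.

Let $c=(2/p)^{11}$. The basic test selects $l$ with probability $|\alpha_l|/\alpha$. It sends the inputs prescribed by $Q_l$, and input $1$ at all other uses. It computes the product $o\in[-c,c]$ of the corresponding values $\hat f(y)$, and accepts with probability $\frac12(1-\operatorname{sgn}(\alpha_l)\,o/c)$. Its acceptance operator is
\begin{equation}
\frac12I-\frac{\mathcal B}{2c\alpha}.
\end{equation}
Put $\tau=\delta/(16c\alpha)$. In the yes case, the largest eigenvalue of this operator is at least $\frac12+7\tau$ for suitable devices. In the no case, it is at most $\frac12+5\tau$ for all devices.

Finally, let $\T$ run the basic test independently on $R$ disjoint groups of uses, and accept if at least $(\frac12+6\tau)R$ runs accept. The acceptance operators of the groups act on different tensor factors. The acceptance operator of $\T$ is diagonal in the product of their eigenbases, and each diagonal entry is a tail probability of $R$ independent Bernoulli variables whose means are the corresponding eigenvalues. By Hoeffding's inequality, $\val(\T)\ge1-e^{-2R\tau^2}$ in the yes case and $\val(\T)\le e^{-2R\tau^2}$ in the no case. A polynomially large $R$ makes $e^{-2R\tau^2}\le\eta$.
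\end{proof}

\begin{corollary}\label{cor:games}
Let $k,m\ge2$ with $(k,m)\ne(2,2)$, and let $\eta\in(0,1/2)$. For games with arbitrarily many players, each having $k$ questions and $m$ answers, it is undecidable whether the entangled value is at least $1-\eta$ or at most $\eta$. Moreover, one-round $\mathrm{MIP}^*$ protocols with polynomially many such provers recognize exactly $\mathrm{RE}$.
\end{corollary}
\begin{proof}
We may decrease $\eta$ to a rational. The first assertion follows from Theorem~\ref{thm:reduction} with $p=1$ and part~1 of Lemma~\ref{lem:mip}. The games in part~2 have tables computable in polynomial time, so the theorem also provides a protocol for every language in $\mathrm{RE}$. The opposite inclusion follows by enumerating finite-dimensional strategies.
\end{proof}

\section{Trimming dimension beyond binary alphabets}\label{sec:large}
In this section, we prove~\eqref{eq:main:large}. Undecidability alone would exclude a computable upper bound. A self-referential argument gives the lower bound at all large blocklengths.

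\begin{theorem}\label{thm:large}
Let $\N$ be a channel~\eqref{eq:channel} with $k,m\ge2$ and $(k,m)\ne(2,2)$. Let $g:\mathbb N\to\mathbb N$ be computable, and let $\eta\in(0,1/2)$. For all sufficiently large $n$, there is a test $\T$ on $n$ uses with
\begin{equation}\label{eq:witness}
\val(\T)\ge1-\eta\qquad\text{and}\qquad\val_{g(n)}(\T)\le\eta .
\end{equation}
In particular, for every $\varepsilon\in(0,1)$, we have $D_\N(n,\varepsilon)>g(n)$ for all sufficiently large $n$.
\end{theorem}
\begin{proof}
We may assume that $g$ is nondecreasing and $\eta$ is rational. Lemma~\ref{lem:mip} and Theorem~\ref{thm:reduction} computably assign a test $\T(\mathsf M)$ to each Turing machine $\mathsf M$. Its value is at least $1-\eta$ if $\mathsf M$ halts, and at most $\eta$ otherwise.

By Kleene's recursion theorem with a parameter, there is a computable sequence of machines $\mathsf M_1,\mathsf M_2,\dots$ in which $\mathsf M_l$ acts as follows. It computes $\T_j=\T(\mathsf M_j)$ for $j\le l+1$, together with the sum $n_j$ of the blocklengths of $\T_1,\dots,\T_j$. It then decides whether
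\begin{equation}\label{eq:selfref}
\val_{g(n_{l+1})}(\T_l)\le\eta .
\end{equation}
It halts if~\eqref{eq:selfref} holds, and loops otherwise.

If $\mathsf M_l$ did not halt, then $\val(\T_l)\le\eta$. This would imply~\eqref{eq:selfref}, and $\mathsf M_l$ would halt after all. Thus every $\mathsf M_l$ halts, so that both~\eqref{eq:selfref} and $\val(\T_l)\ge1-\eta$ hold. The sequence $n_l$ is strictly increasing. For $n_l\le n<n_{l+1}$, pad $\T_l$ to length $n$ with uses that it ignores. Since $g(n)\le g(n_{l+1})$, the padded test satisfies~\eqref{eq:witness}.

The last assertion follows from~\eqref{eq:vald} by choosing $\eta<(1-\varepsilon)/2$.
\end{proof}

In~\cite[Remark~8]{CYB}, trimming is used to approximate the worst-case error uniformly over codes. This consequence cannot be obtained with a computable dimension either.

\begin{corollary}\label{cor:codes}
Let $\N$, $g$ and $\eta$ be as in Theorem~\ref{thm:large}, and suppose that $0<R<C^{\mathrm{SR}}_{\mathrm{fqavc}}(\N)$, the shared-randomness-assisted capacity of $\N$. For all sufficiently large $n$, there is a shared-randomness-assisted code of length $n$ and rate at least $R$ with the following properties. Its error is at most $\eta$ against all states on $\F^{\otimes n}$, for every $\F$ with $\dim\F\le g(n)$. Its worst-case error against the full jammer is at least $1-\eta$.
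\end{corollary}
\begin{proof}
Assume that $g$ is nondecreasing. Apply Theorem~\ref{thm:large} at blocklength $\lfloor\sqrt n\rfloor$, with $\eta/2$ and the function $l\mapsto g((l+1)^2)$. Alice and Bob run this test on the first $\lfloor\sqrt n\rfloor$ uses, selecting the inputs with their shared randomness. On the remaining uses, they send one of $\lceil2^{nR}\rceil$ messages with worst-case error at most $\eta/2$. If the test accepts, Bob shifts his estimate cyclically by one. For every jammer state, the error of this code is within $\eta/2$ of the acceptance probability of the test.
\end{proof}

By the formula of~\cite{CYB}, the capacity is positive whenever $W$ has positive capacity and $p$ is small enough. The codes in Corollary~\ref{cor:codes} are designed to fail. They show that reliability against trimmed jammers does not certify a given code, and they are consistent with the capacity theorems.

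\section{Trimming dimension for binary alphabets}\label{sec:binary}
We now let $k=m=2$, and write $A=2P_{1|1}-I$ and $A'=2P_{1|2}-I$ for the two observables on $\HE$. For $p=1$ and fixed $\varepsilon\le1/10$, the following two bounds give
\begin{equation}
D_\N(n,\varepsilon)=\Theta(\sqrt n).
\end{equation}

\subsection{Converse bound}
GHZ states force a trimmed subspace to resolve the angle between the two observables to precision $O(1/\sqrt n)$.

\begin{proposition}
If $k=m=2$, $p=1$ and $0<\varepsilon\le1/10$, then $D_\N(n,\varepsilon)\ge\sqrt n/30$ for all $n$.
\end{proposition}
\begin{proof}
Let $\F$ be a finite-dimensional subspace with the property~\eqref{eq:trim}, and let $P_\F$ be its projection. By compactness of the states on $\F^{\otimes n}$, the approximation extends to all channels produced by $n$ devices. For $S\subseteq[n]$, let $O_S$ be the product of $A'$ at the uses in $S$ and $A$ at the other uses. For $\theta\in[\pi/3,2\pi/3]$, put
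\begin{equation}
Q_\theta=\Bigl(\frac{A+e^{-\ii\theta}A'}2\Bigr)^{\otimes n}=2^{-n}\sum_{S\subseteq[n]}e^{-\ii|S|\theta}O_S .
\end{equation}
Consider qubit devices with $A=X$ and $A'=\cos\theta\,X+\sin\theta\,Y$ in the GHZ state. They satisfy $\langle O_S\rangle=\cos(|S|\theta)$, so
\begin{equation}
|\langle Q_\theta\rangle|=\Bigl|\frac12+\frac12\Bigl(\frac{1+e^{-2\ii\theta}}2\Bigr)^n\Bigr|\ge\frac14 .
\end{equation}
Some state $\tilde\sigma$ on $\F^{\otimes n}$ reproduces every $\langle O_S\rangle$ to within $2\varepsilon\le1/5$. Hence $|\tr\tilde\sigma Q_\theta|\ge1/20$.

Let $U=AA'$, which is unitary, and let $J_\theta=I-\frac14(U-e^{\ii\theta})^\dagger(U-e^{\ii\theta})\ge0$. Then $Q_\theta^\dagger Q_\theta=J_\theta^{\otimes n}$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\frac1{400}\le\tr\tilde\sigma J_\theta^{\otimes n}\le\norm{P_\F J_\theta P_\F}^n .
\end{equation}
Since $400^{-1/n}\ge1-6/n$, some unit vector $\psi\in\F$ satisfies $\norm{(U-e^{\ii\theta})\psi}^2\le24/n$. Let $E_\theta$ be the spectral projection of $U$ for the set $\{z:|z-e^{\ii\theta}|\le7/\sqrt n\}$. Markov's inequality yields
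\begin{equation}
\tr P_\F E_\theta\ge\langle\psi,E_\theta\psi\rangle\ge1-\frac{24}{49}>\frac12 .
\end{equation}
The interval $[\pi/3,2\pi/3]$ contains at least $\sqrt n/15$ angles spaced $15/\sqrt n$ apart. The corresponding points $e^{\ii\theta}$ are at distance at least $\frac3\pi\cdot\frac{15}{\sqrt n}>\frac{14}{\sqrt n}$ from each other, so their projections $E_\theta$ are orthogonal. Summing over these angles gives $\dim\F=\tr P_\F\ge\sqrt n/30$.
\end{proof}

\subsection{Achievability bound}
Jordan's lemma reduces each device to qubits, as in~\cite{Masanes}. The subspace must still accommodate a continuum of angles. Rounding them at random makes the error quadratic in the grid spacing.

\begin{proposition}
For every channel~\eqref{eq:channel} with $k=m=2$, all $n$ and all $\varepsilon\in(0,1)$, we have $D_\N(n,\varepsilon)\le2\sqrt{n/\varepsilon}+4$.
\end{proposition}
\begin{proof}
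For a fixed input, the output for $p<1$ is obtained by post-processing the output for $p=1$. It therefore suffices to treat $p=1$. Let $L=\lceil\sqrt{n/\varepsilon}\rceil$ and $Z_\theta=\cos\theta\,Z+\sin\theta\,X$. The qubit devices $(A,A')=(Z,Z_{j\pi/L})$, $0\le j\le L$, have algebraic entries and are summands of $\HE$. Let $\F$ be their sum, which has dimension $2L+2$.

By Jordan's lemma, every induced channel is a mixture of channels produced by an $n$-qubit state and devices $(Z,Z_{\theta_i})$ with $\theta_i\in[0,\pi]$. By convexity, it suffices to approximate one of these. Keep the state, and round each $\theta_i$ independently to one of its two neighboring grid angles. The ray of angle $\theta_i$ meets the chord between these two points of the unit circle at a radius $r_i\ge\cos(\pi/2L)$. We can thus choose the rounding probabilities so that the mean observable is $r_iZ_{\theta_i}$.

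The resulting mixture is a state on $\F^{\otimes n}$. Its channel is the original one, followed by an independent flip of the output at each use with $x_i=2$. The flip probability is $(1-r_i)/2\le\pi^2/(16L^2)\le\varepsilon/n$. A union bound proves~\eqref{eq:trim}.
\end{proof}

\section{Uncomputability of the optimal error}\label{sec:optimal}
The preceding sections concern approximations that are uniform over codes. Here we consider the optimal worst-case error $\epsilon_M^{\mathrm{SR},\forall\mathsf E^n}(\N^{\otimes n})$ of shared-randomness-assisted codes with $M$ messages, which is the quantity treated by the minimax theorem of~\cite{CYB}. In contrast to the previous results, the channel and its output alphabet now vary with the instance, and the gap is not constant.

\begin{proposition}
Given a Turing machine, one can compute rationals $c_0<c_1$ and a finite description of an FQAVC $\N$ with binary classical input and finite classical output, such that $\epsilon_2^{\mathrm{SR},\forall\mathsf E^2}(\N^{\otimes2})$ equals $c_1$ if the machine halts and is at most $c_0$ otherwise.
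\end{proposition}
\begin{proof}
Let $G$ be the game from part~1 of Lemma~\ref{lem:mip}, and let $\HE$ be the space of Section~\ref{sec:preliminary} for $r$ measurements with $q$ outcomes. At each use, the channel draws a uniform question $j$ and measures the jammer system to obtain an answer $a$. Write $i=(j,a)$, and let $\pi_\sigma(i,i')$ be the joint distribution over two uses. For an integer $\nu$, define the symmetric matrix
\begin{equation}
\kappa(i,i')=\frac{r^2}2\Bigl(\mu(j,j')\,v(a,a'|j,j')+\mu(j',j)\,v(a',a|j',j)\Bigr)+\nu\,\delta_{ii'} .
\end{equation}
Choose $\nu>0$ so large that $\kappa$ is positive semidefinite. Under $\pi_\sigma$, the mean of the first term is the winning probability in $G$, averaged over the two orders of the players. The mean of the second is at most $\nu/r$, with equality for synchronous strategies. Synchronous correlations are symmetric under exchange of the players~\cite{PSSTW}. Hence $\sup_\sigma\mathbb E_{\pi_\sigma}\kappa$ equals $1+\nu/r$ if the machine halts, and is at most $1/2+\nu/r$ otherwise.

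Write $\kappa(i,i')=\langle e_i,e_{i'}\rangle$ with algebraic vectors $e_i\in\mathbb R^{rq}$, and put $L=3rq$. Define vectors in $\mathbb R^L$ by
\begin{equation}
T^0(l)=1-\frac l{L+1},\qquad T_i=T^0+\rho\;e_i\otimes(1,-2,1).
\end{equation}
Choose a rational $\rho>0$ so small that every $T_i$ is nonincreasing with values in $[0,1]$. After obtaining $i$, the channel draws a level $h\in\{0,\dots,L\}$ with $\Pr[h\ge l]=T_i(l)$ for $l\in[L]$. It outputs $h$, together with the input bit flipped with probability $h/(2L)$.

The levels $h,h'$ of the two uses are independent of the inputs. Conditioned on them, the channel is a pair of independent binary symmetric channels. No pair of codewords has average error below $\min\{h,h'\}/(2L)$. The repetition code attains this value when Bob trusts a use with the smaller level, so it is optimal for every $\sigma$. Since $(1,-2,1)$ annihilates affine sequences,
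\begin{equation}
\mathbb E\bigl[\min\{h,h'\}\bigm|i,i'\bigr]=\langle T_i,T_{i'}\rangle=\norm{T^0}^2+6\rho^2\kappa(i,i').
\end{equation}
The optimal worst-case error is therefore $\bigl(\norm{T^0}^2+6\rho^2\sup_\sigma\mathbb E_{\pi_\sigma}\kappa\bigr)/(2L)$, which gives $c_0$ and $c_1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined when the jammer of a channel~\eqref{eq:channel} can be trimmed to a computable dimension. With binary input and output, dimension $O(\sqrt n)$ is enough. One more input symbol or one more output symbol makes the dimension outgrow every computable function, however rarely the jammer controls the output. The trimming lemma of~\cite{CYB} thus has no effective version in general, although it leads to single-letter capacity formulas. The same threshold separates computable from uncomputable values of multiplayer games.

Some questions are left open. Optimal assisted codes can be symmetrized, and we do not know whether permutation-invariant jammer states can be trimmed more efficiently for the smallest alphabets. Our upper bound uses the structure of~\eqref{eq:channel} and does not cover every channel with binary input and output. Its exact order for $p<1$ is also undetermined. Finally, our reduction needs a growing number of players, so it does not settle the computability of two-player games with three binary measurements.

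\end{document}
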